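\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Amax}{A_{\max}}
\newcommand{\wmax}{w_{\max}}

\title{A Short Proof of Fast Stateless Convergence\\ for $\alpha$-Fair Packing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mara\v{s}evi\'c, Stein, and Zussman proved that a stateless distributed algorithm can $\varepsilon$-approximate any weighted $\alpha$-fair packing problem in $\widetilde O(\varepsilon^{-5})$ rounds. Their analysis needs separate arguments for $\alpha<1$, $\alpha=1$, and $\alpha>1$. So does the later analysis of Diakonikolas, Fazel, and Orecchia, whose algorithm is not stateless. \emph{We give one short proof for all $\alpha>0$.} The update rule is chosen so that each marginal utility is bounded by a running average of prices. Convergence then follows from two scalar linear recurrences, and the only tools are Jensen's inequality and concavity. The proof allows any initial state, unsynchronized clocks, and delayed readings. It also gives a better bound: all iterates after the first $\widetilde O(\varepsilon^{-2})$ rounds are feasible and $\varepsilon$-approximate. If the agents are synchronized, $\widetilde O(\varepsilon^{-1})$ rounds suffice.
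\end{abstract}

\section{Introduction}

Sharing link capacities among flows, or machines among jobs, calls for a compromise between total throughput and equality. The $\alpha$-fair allocations \cite{MW} are a standard family of such compromises. Given a non-negative $m\times n$ matrix $A$, positive weights $w_j$, and $\alpha>0$, the \emph{weighted $\alpha$-fair packing problem} is
\[
(P_\alpha)\quad \max\Big\{p_\alpha(x)=\sum_{j=1}^n w_jf_\alpha(x_j):\ Ax\le \mathbf 1,\ x\ge0\Big\},\qquad
f_\alpha(t)=\begin{cases}\ln t,&\alpha=1,\\ \frac{t^{1-\alpha}}{1-\alpha},&\alpha\ne1.\end{cases}
\]
The non-zero entries of $A$ are scaled to lie in $[1,\Amax]$. We write $W=\sum_jw_j$ and $R_w=\wmax/w_{\min}$, and $x^*$ is the optimal solution. A vector $x$ is \emph{$\varepsilon$-approximate} if it is feasible and $p_\alpha(x^*)-p_\alpha(x)$ is at most $\varepsilon|p_\alpha(x)|$ for $\alpha\neq1$, or at most $\varepsilon W$ for $\alpha=1$.

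In the distributed setting each variable belongs to an agent who sees only the constraints containing it. An algorithm is \emph{stateless} \cite{AK,MSZ} if it needs no initialization, no memory beyond $x$ itself, and no global clock. The main theorem of Mara\v{s}evi\'c, Stein, and Zussman \cite{MSZ} says that, for constant $\alpha$, a stateless algorithm finds an $\varepsilon$-approximate solution in $O(\varepsilon^{-5}\ln^4(R_wmn\Amax/\varepsilon))$ rounds.

\paragraph{Our Results.} We give a self-contained proof of that theorem, in the following stronger form.

\begin{theorem}[Main Result]\label{thm:main}
Fix $\alpha>0$. There is a stateless distributed algorithm for $(P_\alpha)$ that, given $\varepsilon\in(0,\frac12]$ and started from any state, holds an $\varepsilon$-approximate solution in every round after the first $O(\varepsilon^{-2}\ln^2(mn\Amax/\varepsilon))$.
\end{theorem}

Theorem~\ref{thm:conv} gives the dependence on $\alpha$, which has no singularity at $\alpha=1$.

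\paragraph{The Algorithm.} Constraint $i$ has a price $y_i$, proportional to a high power of its load $(Ax)_i$. Agent $j$ compares its unit price $\pi_j=\sum_iy_iA_{ij}$ with its marginal utility $u_j=w_jx_j^{-\alpha}$, and multiplies $x_j$ by a small power of $h(\pi_j/u_j)$. The function $h$ is a ratio of two linear functions and satisfies $h(1/\xi)=1/h(\xi)$. Because of this symmetry, one tangent-line inequality bounds the step from both sides.

\paragraph{Convergence Argument.} The upper bound on the step shows that the total payment $\ip{\pi}{x}$ soon falls to about $\ip ux$ or less. Only nearly tight constraints have noticeable prices, so the same is true of $\sum_iy_i$, and this forces feasibility. The lower bound on the step shows that the next value of $u$ is at most a convex combination of $u$ and $\pi$, up to a small error. Since $\ip{\pi}{x^*}\le\sum_iy_i$, the number $\ip u{x^*}$ is pulled down towards $\ip ux$. By concavity, the difference of these two numbers bounds the error.

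\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Paper}&\textbf{Rounds}&\textbf{Statelessness}&\textbf{Analysis}\\\hline
\cite{MSZ}&$\widetilde O(\varepsilon^{-5})$; $\widetilde O(\varepsilon^{-4})$ if $\alpha>1$&Stateless&Three regimes of $\alpha$\\\hline
\cite{DFO}&$\widetilde O(\varepsilon^{-2})$; $\widetilde O(\varepsilon^{-1})$ if $\alpha>1$&Not stateless&Three regimes of $\alpha$\\\hline
\cite{CMP}&$\widetilde O(\varepsilon^{-1})$&Not stateless&$\alpha=1$, unit weights\\\hline
This paper&$\widetilde O(\varepsilon^{-2})$&Stateless&One proof for all $\alpha>0$\\\hline
This paper&$\widetilde O(\varepsilon^{-1})$&Any start, but synchronous&The same proof\\\hline
\end{tabular}
\caption{Distributed algorithms for constant $\alpha$. The notation $\widetilde O$ hides poly-logarithmic factors.}
\label{tab}
\end{table}

\paragraph{Relationship to Previous Work.} Table~\ref{tab} lists the closest results. The proof in \cite{MSZ} defines stationary rounds for each regime of $\alpha$, bounds the duality gap in those rounds, and charges the other rounds to a potential function. The simplest later treatment of general $\alpha$ that we know is by Diakonikolas, Fazel, and Orecchia \cite{DFO}. It starts from a prescribed point and combines a change of variables, a regularized objective, a local smoothness lemma, and a separate duality-gap argument for each regime. Criado, Mart\'inez-Rubio, and Pokutta \cite{CMP} give an accelerated method for $\alpha=1$. Our proof needs no descent lemma, no dual objective, and no classification of rounds.

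Several ingredients are borrowed. The reading of dual variables as prices follows Kelly, Maulloo, and Tan \cite{KMT}. Multiplicative steps that barely move the prices, and the estimate that slack constraints contribute little, are used by Awerbuch and Khandekar \cite{AK}. The test ratio $\pi_j/u_j$, the floor on the variables, and the large constant in the prices come from \cite{MSZ}. Prices that are powers of the loads come from \cite{DO,DFO}. In the dual averaging method of \cite{DO} a negative power of $x_j$ accumulates gradients, much as $u_j$ does here. Our use of Jensen's inequality is the usual majorization step for multiplicative updates (see, e.g., \cite{LS}). Multiplying each coordinate by a power of a partial derivative goes back at least to Arimoto \cite{Ar}, and \cite{Zh,CL} give recent analyses of such methods. What we add is the symmetric step and the pair of recurrences that it yields.

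\paragraph{Organization of the Paper.} Section~\ref{sec:prelim} fixes the notation and the model. Section~\ref{sec:alg} states the algorithm, Section~\ref{sec:conv} analyzes it, and Section~\ref{sec:concl} comments on the scope of the proof.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Normalized Form.} Constraints $Ax\le b$ with $b>0$ are brought to the form $(P_\alpha)$ by dividing row $i$ by $b_i$ and rescaling all variables by one factor. This multiplies $p_\alpha$ by a positive constant, or shifts it if $\alpha=1$, so it preserves $\varepsilon$-approximation. We assume that $A$ has no zero row or column. Every feasible $x$ then satisfies $x\le\mathbf 1$.

\paragraph{Measuring the Error.} For $x>0$ let
\[
u_j(x)=w_jx_j^{-\alpha},\qquad U(x)=\ip{u(x)}x=\sum_jw_jx_j^{1-\alpha},\qquad \Delta(x)=p_\alpha(x^*)-p_\alpha(x),
\]
and let $U^*=\sum_jw_j(x_j^*)^{1-\alpha}$. We have $U=(1-\alpha)p_\alpha$ if $\alpha\ne1$, and $U=W$ if $\alpha=1$. In both cases
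\begin{equation}\label{eq:U}
U(x)=U^*+(\alpha-1)\Delta(x).
\end{equation}
Since $u=\nabla p_\alpha$ and $p_\alpha$ is concave, $\Delta(x)\le\ip{u(x)}{x^*}-U(x)$. By \eqref{eq:U}, this is the same as
\begin{equation}\label{eq:D}
\Delta(x)\le D(x):=\frac{\ip{u(x)}{x^*}-U^*}{\alpha}.
\end{equation}

\paragraph{Model of Distributed Computation.} The model is that of \cite{MSZ}. Agent $j$ controls $x_j$. It knows $w_j$, column $j$ of $A$, and the global parameters $\alpha,\varepsilon,m,n,\Amax,\wmax$ (bounds suffice; see the remark in Section~\ref{sec:alg}). It can read the load $(Ax)_i$, or equivalently the slack, whenever $A_{ij}\neq0$.

As in \cite[Section~3]{MSZ}, the agents run at equal speeds and share no clock. Formally, time is divided into rounds whose boundaries the agents do not know, and each agent updates once per round, at an arbitrary moment. Each load it uses may have been measured at any earlier moment of the current or the previous round. If the local clocks have a common period and arbitrary phases, any instant can be taken as a round boundary. We call an execution \emph{synchronous} if all agents use the loads from the start of the current round.

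\section{Algorithm}\label{sec:alg}

Each agent repeats the update in Figure~\ref{fig} forever, starting from an arbitrary $x_j\ge0$.

\begin{figure}[ht]
\hrule\medskip
\textsc{FairStep} (one update of agent $j$)
\begin{enumerate}\itemsep0pt
\item For each $i$ with $A_{ij}\ne0$, read $(Ax)_i$ and set $y_i=C\,(Ax)_i^{\kappa-1}$.
\item Set $\xi_j=x_j^\alpha\sum_iy_iA_{ij}/w_j$.
\item $x_j\leftarrow x_j\,h(\xi_j)^{1/\kappa}$, where $h(\xi)=\dfrac{1+\beta+\xi}{1+(1+\beta)\xi}$.
\item $x_j\leftarrow\min\{\max\{x_j,\delta\},1\}$.
\end{enumerate}
\hrule
\caption{The update rule.}\label{fig}
\end{figure}

The internal accuracy is $\gamma=\frac{\varepsilon}{60}\min\{\alpha,1/\alpha\}$ and the step size is $\beta=\gamma$. In synchronous executions we also allow $\beta=1$. The other parameters are
\[
\theta=\frac\beta{2+\beta},\qquad \delta=\frac{\gamma\theta}{n\Amax},\qquad C=\frac{2n\wmax}{\delta^{\alpha}},\qquad
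\kappa=1+\log_{1+\gamma}\frac{mC}{\gamma\delta\wmax},\qquad \eta=\frac\theta\kappa .
\]
Note that $\beta/3\le\theta\le1/3$. As $\delta<e^{-3}$, we have $\kappa\ge\gamma^{-1}\ln\delta^{-(1+\alpha)}\ge3(1+\alpha)/\gamma$. For $x\in[\delta,1]^n$ we have $\delta\le x_j^{1-\alpha}\le\delta^{-\alpha}$, and so
\begin{equation}\label{eq:range}
\delta\wmax\le U(x)\le C/2.
\end{equation}

The function $h$ takes values in $[\frac1{1+\beta},1+\beta]$, and for $\xi>0$,
\begin{equation}\label{eq:h}
\frac1{h(\xi)}\le1-\theta+\theta\xi,\qquad\quad h(\xi)\le1-\theta+\frac\theta\xi .
\end{equation}
The first inequality says that $\frac{\beta(\xi-1)}{1+\beta+\xi}\le\frac{\beta(\xi-1)}{2+\beta}$, which holds for either sign of $\xi-1$. The second is the first applied to $1/\xi$.

\medskip\noindent\textbf{Remark.} The parameters $m,n,\Amax$ may be replaced throughout by upper bounds. One may also use an upper bound on $\wmax$ in $C$ and a lower bound on $\wmax$ in the denominator in $\kappa$. The proof is unchanged, and the ratio of the two bounds enters the logarithm in the number of rounds. In \cite{MSZ} that denominator contains $w_{\min}$, for which the ratio is $R_w$.

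\section{Convergence Analysis}\label{sec:conv}

\paragraph{Main Result.} Theorem~\ref{thm:main} is the case of constant $\alpha$ in the following statement.

\begin{theorem}\label{thm:conv}
Let $\alpha>0$, $\varepsilon\in(0,\frac12]$, and $L=\ln(mn\Amax/\gamma)$. From any initial state, \textsc{FairStep} holds an $\varepsilon$-approximate solution at the start of every round after the first
\[
O\big((\alpha^4+\alpha^{-3})\,\varepsilon^{-2}L^2\big).
\]
For synchronous executions with $\beta=1$, the bound is $O\big((\alpha^3+\alpha^{-2})\,\varepsilon^{-1}L^2\big)$.
\end{theorem}

We discard the first two rounds and count from the third. Let $x$ and $x'$ be the states at the start and at the end of a round. By line~4, both lie in $[\delta,1]^n$. Define the prices, their sum, and the total payment at $x$ by
\[
y_i=C(Ax)_i^{\kappa-1},\qquad\pi=A^Ty,\qquad Y=\sum_iy_i,\qquad B=\ip\pi x=C\sum_i(Ax)_i^\kappa .
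\]
Unprimed quantities are evaluated at $x$ and primed ones at $x'$. We twice use the fact that, for $0<\rho\le1$ and $a_0,c\ge0$,
\begin{equation}\label{eq:rec}
a_{t+1}\le(1-\rho)a_t+c\ \text{ for all }t\quad\Longrightarrow\quad a_t\le e^{-\rho t}a_0+c/\rho .
\end{equation}

\paragraph{The Effect of One Round.} Each half of \eqref{eq:h} gives an averaging inequality.

\begin{lemma}\label{lem:round}
In every round,
\begin{align}
u'&\le(1-\alpha\eta)\,u+\alpha\eta(1+\gamma)\,\pi\quad\text{coordinatewise},\label{eq:u}\\
B'&\le(1-\theta)B+\theta(1+\gamma)U+\theta\gamma Y.\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
An update that starts in $[\delta,1]$ changes its variable by a factor of at most $(1+\beta)^{1/\kappa}$, up or down. So every load used in this round is within that factor of its value at $x$. For $\beta=\gamma$, the ratio $\xi_j$ computed by agent $j$ is therefore within a factor $1+\gamma$ of $\pi_j/u_j$. In a synchronous execution it equals $\pi_j/u_j$. In either case, \eqref{eq:h} shows that $h_j=h(\xi_j)$ satisfies
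\begin{equation}\label{eq:hj}
\frac1{h_j}\le1-\theta+\theta(1+\gamma)\frac{\pi_j}{u_j},\qquad\quad h_j\le1-\theta+\theta(1+\gamma)\frac{u_j}{\pi_j}.
\end{equation}
Column $j$ has an entry that is at least 1, so $\pi_j\ge Cx_j^{\kappa-1}$. With \eqref{eq:hj} and \eqref{eq:range}, this gives $x_j^\kappa h_j\le1-\theta+\theta(1+\gamma)u_jx_j/C\le1$. Hence the cap in line~4 is inactive, and $x_j'=\max\{x_jh_j^{1/\kappa},\delta\}$.

The function $t\mapsto t^{\alpha/\kappa}$ is concave, so
\[
u_j'\le u_j\Big(\frac1{h_j}\Big)^{\alpha/\kappa}\le u_j\Big(1+\frac\alpha\kappa\Big(\frac1{h_j}-1\Big)\Big).
\]
The first half of \eqref{eq:hj} now gives \eqref{eq:u}.

Next, apply Jensen's inequality to $t\mapsto t^\kappa$ in each row, with weights $A_{ij}x_j/(Ax)_i$:
\[
B'=C\sum_i(Ax)_i^\kappa\Big(\sum_j\frac{A_{ij}x_j}{(Ax)_i}\cdot\frac{x_j'}{x_j}\Big)^{\kappa}\le\sum_j\pi_jx_j\Big(\frac{x'_j}{x_j}\Big)^\kappa .
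\]
If $x_j'=x_jh_j^{1/\kappa}$, the $j$th term is at most $(1-\theta)\pi_jx_j+\theta(1+\gamma)u_jx_j$, by the second half of \eqref{eq:hj}. Otherwise $x_j'=\delta\le x_j$, and the term is at most $\delta\pi_j$. Since $\delta\sum_j\pi_j\le\delta n\Amax Y=\theta\gamma Y$, summing over $j$ gives \eqref{eq:B}.
\end{proof}

\paragraph{Feasibility and the Sum of the Prices.} By \eqref{eq:B}, an excess of $B$ over $U$ decays at rate about $\theta$, while $U$ itself moves much more slowly. This gives the first recurrence.

\begin{lemma}\label{lem:price}
In every round after the first $\tau_0=\lceil2\eta^{-1}\ln(2n\Amax)\rceil$, we have $Y\le(1+11\gamma)U$, and $x$ is feasible.
\end{lemma}

\begin{proof}
If $(Ax)_i\ge\frac1{1+\gamma}$, then $y_i\le(1+\gamma)C(Ax)_i^\kappa$. Otherwise $y_i\le C(1+\gamma)^{1-\kappa}=\gamma\delta\wmax/m\le\gamma U/m$. Hence
\begin{equation}\label{eq:Y}
Y\le(1+\gamma)B+\gamma U,
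\end{equation}
and \eqref{eq:B} yields $B'\le(1-\theta(1-2\gamma))B+\theta(1+2\gamma)U$. The bound on the step gives
\[
U/U'\le(1+\beta)^{|1-\alpha|/\kappa}\le(1+3\theta)^{\gamma/3}\le1+\theta\gamma .
\]
Combining the last two inequalities,
\[
\frac{B'}{U'}\le\big(1-\theta(1-3\gamma)\big)\frac BU+\theta(1+3\gamma).
\]
Initially $B/U\le mC(n\Amax)^\kappa/(\delta\wmax)\le\gamma(2n\Amax)^\kappa$, by the definition of $\kappa$. Recall that $\gamma\le1/60$, and apply \eqref{eq:rec} with $\rho=\theta(1-3\gamma)\ge\theta/2$. After $\tau_0$ rounds, and from then on,
\[
\frac BU\le\gamma+\frac{1+3\gamma}{1-3\gamma}\le1+8\gamma .
\]
Now \eqref{eq:Y} gives $Y\le(1+11\gamma)U$. By \eqref{eq:range}, each $y_i$ is then at most $C$, which means that $(Ax)_i\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

Consider a round after the first $\tau_0$. Since $x^*$ is feasible, Lemma~\ref{lem:price} gives
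\[
(1+\gamma)\ip\pi{x^*}=(1+\gamma)\ip y{Ax^*}\le(1+\gamma)Y\le(1+13\gamma)U .
\]
Take the inner product of \eqref{eq:u} with $x^*$, subtract $U^*$, and divide by $\alpha$. Using \eqref{eq:U} in the second line,
\begin{align*}
D'&\le(1-\alpha\eta)D+\eta\big((1+13\gamma)U-U^*\big)\\
&=(1-\alpha\eta)D+\eta(1+13\gamma)(\alpha-1)\Delta+13\gamma\eta\,U^*.
\end{align*}
Let $\mu=\min\{\alpha,\frac12\}$. As $13\gamma\alpha\le\frac12$, we have $(1+13\gamma)(\alpha-1)\le\alpha-\mu$, and $\alpha-\mu\ge0$. Moreover $0\le\Delta\le D$, by the feasibility of $x$ and \eqref{eq:D}. The middle term is thus at most $\eta(\alpha-\mu)D$, and we obtain the second recurrence:
\[
D'\le(1-\mu\eta)D+13\gamma\eta\,U^*.
\]

Because $x\ge\delta\mathbf 1$ and $x^*\le\mathbf 1$, we always have $\ip u{x^*}\le\delta^{-\alpha}U^*$, and so $D\le\delta^{-\alpha}U^*/\mu$. By \eqref{eq:rec}, after $\tau_1=\lceil(\mu\eta)^{-1}\ln(\delta^{-\alpha}/\gamma)\rceil$ further rounds, and from then on,
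\[
\Delta\le D\le\frac{14\gamma}\mu\,U^*\le\frac{\varepsilon\,U^*}{2\max\{1,\alpha\}} .
\]
Then \eqref{eq:U} gives $U\ge U^*-\Delta\ge U^*/2$, so $\Delta\le\varepsilon U/\max\{1,\alpha\}$. For $\alpha=1$ the right side equals $\varepsilon W$. For $\alpha\ne1$ it is at most $\varepsilon|p_\alpha(x)|$, because $U=|1-\alpha|\,|p_\alpha(x)|$. Hence $x$ is $\varepsilon$-approximate.

It remains to count the rounds. We have $\ln(1/\delta)=O(L)$, $\kappa=O((1+\alpha)L/\gamma)$, and $1/\eta\le3\kappa/\beta$. Therefore
\[
2+\tau_0+\tau_1=O\Big(\frac{(1+\alpha)^2L^2}{\mu\beta\gamma}\Big).
\]
Setting $\beta=\gamma$ and $\beta=1$ gives the two bounds. \qed

\medskip\noindent\textbf{Remark.} Theorem~\ref{thm:conv} also implies the $\alpha$-dependent round bounds in Theorems~4.1--4.3 of \cite{MSZ}. That paper works in the range $\frac{\varepsilon}{4\ln(n\Amax/\varepsilon)}<\alpha\le\frac9{10\varepsilon}$. There $1/\alpha=O(L/\varepsilon)$ and $L=O(\ln(mn\Amax/\varepsilon))=O(\ell/\varepsilon)$, where $\ell=\ln(2mn\Amax)$. Our bound is then $O(\alpha^{-2}\varepsilon^{-4}\ell L^2)$ for $\alpha\le1$ and $O(\alpha^4\varepsilon^{-3}\ell L)$ for $\alpha>1$. Even with $R_w=1$, the bounds of \cite{MSZ} are $O(\alpha^{-2}\varepsilon^{-5}\ell^2L^2)$ and $O(\alpha^4\varepsilon^{-4}\ell L)$, respectively.

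\section{Conclusion}\label{sec:concl}

Stateless convergence for $\alpha$-fair packing follows from the two averaging inequalities of Lemma~\ref{lem:round}. Since the initial state is arbitrary, Theorem~\ref{thm:conv} also bounds the recovery time after a reset, or after agents and constraints are added or removed within the known parameter bounds. Feasibility is guaranteed once the initial rounds of Lemma~\ref{lem:price} have passed. The structural results of \cite{MSZ} on $\alpha$-fair allocations are separate from its main theorem, and we neither use nor reprove them. The proof does use the model's assumption of equal speeds, because all agents must average their prices at the same rate. We do not know whether the $\widetilde O(\varepsilon^{-2})$ bound survives when the speeds differ arbitrarily.

\end{document}
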